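# Exact Message Errors and the Two Thresholds of Walk-Summability for the Sum-Product Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard convergence conditions for loopy belief propagation (LBP) compress each pairwise potential into one number, and beyond binary variables they are far from necessary. We fix a graph with arbitrary positive pairwise potentials on finite alphabets, and consider all models with that local structure and arbitrary evidence. We compute the worst-case message error exactly, at every iteration, by a recursion over pairs of states. This yields an explicit number $\rho_1$ such that LBP converges at a rate independent of the model if and only if $\rho_1\le1$. The same condition is necessary and sufficient for beliefs to approach the true marginals as the girth grows. A second explicit number $\rho_2\le\rho_1$ determines whether any other algorithm can succeed. If $\rho_2\le1$, the Gibbs sampler mixes in polynomial time. If $\rho_2>1$, approximating the partition function is #BIS-equivalent or NP-hard, according to a sign condition. The two thresholds agree for binary variables. They already differ for three states, and their ratio is unbounded.

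## 1. Introduction

The sum-product algorithm computes exact marginals on trees and is widely run, under the name loopy belief propagation (LBP), on graphs with cycles. A user of LBP would like to know whether it will converge, whether its answer will be right, and whether another algorithm would work where it fails.

Sufficient conditions for convergence are well developed. Tatikonda and Jordan (2002) derived convergence from uniqueness of the Gibbs measure on the computation tree. Heskes (2004) obtained uniqueness of the fixed point from the Bethe free energy. Ihler et al. (2005) and Mooij and Kappen (2007) proved that messages contract when a matrix of edge strengths has spectral radius below one. Ihler (2007) turned such estimates into accuracy bounds.

For Gaussian models, Malioutov et al. (2006) introduced walk-summability, and Ruozzi and Tatikonda (2013) characterized it through graph covers. Shi, Schonfeld and Tuninetti (2010) sharpened the message-error bounds, compared convergence on a graph and on its partial graphs, and proposed the spectral radius condition as walk-summability for general models. They pointed out that necessary conditions for convergence were missing.

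The limits of arbitrary algorithms are best understood for binary variables. For the hard-core model, efficient inference ends at the uniqueness threshold of the tree (Weitz, 2006; Sly, 2010; Sly and Sun, 2014; Galanis et al., 2016). For larger alphabets there are obstacles to such a reduction to trees (Liu et al., 2024). Chen et al. (2015) classified pairwise models with arbitrary evidence when the graph is unrestricted. Li and Yang (2026) gave a deterministic approximation scheme when the largest edge strength times the connective constant is below one.

This paper answers all three questions for every positive pairwise model, in the worst case over the evidence and over graphs with the same local structure. Sections 2 and 3 determine the worst-case message error. Sections 4 and 5 give a necessary and sufficient condition for uniform convergence and for accuracy. Section 6 locates the boundary of efficient inference. Section 7 shows that the two boundaries differ, and Section 8 concludes.

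## 2. Message-Error Propagation on Pairs of States

### 2.1 Models and Message Updates

A *base model* is a finite simple graph $\mathbb G$ with a finite alphabet $X_t$ at each node and a positive potential $\psi_{ts}(x_t,x_s)$ on each edge. The neighbors of $t$ form the set $\Gamma_t$.

A rank-one potential can be moved into its endpoints, a leaf can be summed out, and inference on a single cycle is easy. We therefore assume that no potential has rank one and that $\mathbb G$ is a *core*: it is connected, has minimum degree at least two, and is not a cycle. We use the following standard fact (Kotani and Sunada, 2000).

> **(NB)** In a core, there are arbitrarily long non-backtracking walks with any prescribed first and last directed edges.

A *partial cover* is a finite graph $H$ with a homomorphism to $\mathbb G$ that is injective on the neighbors of each node. Examples are $\mathbb G$, its subgraphs, its finite covers and its computation trees. A node of $H$ lies *above* its image, and $H$ inherits the alphabets and pairwise potentials.

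An *instance* is a partial cover with arbitrary *evidence*, that is, a nonzero function $\psi_v\ge0$ at each node of $H$. Its distribution is
$$p(x)=\frac1Z\prod_{uv}\psi_{uv}(x_u,x_v)\prod_v\psi_v(x_v).$$
Starting from positive messages, synchronous LBP computes
$$m^{n+1}_{vs}(x_s)\propto\sum_{x_v}\psi_{vs}(x_v,x_s)\psi_v(x_v)\prod_{u\in\Gamma_v\setminus s}m^n_{uv}(x_v),\qquad B_v^n\propto\psi_v\prod_{u\in\Gamma_v}m^n_{uv}.$$
Constants may depend on the base model, but never on the instance.

### 2.2 Approach and Contributions

The contraction arguments cited above apply to all instances at once, so this is the class on which we ask for necessary conditions. Our main tool is that the worst evidence leaves only two states available at each node. Reductions to two states are familiar from the Birkhoff–Hopf theorem (Eveson and Nussbaum, 1995) and from strong data processing (Ordentlich and Polyanskiy, 2022). Here we keep track of *which* two states occur, because all edges at a node must use the same two. This gives three results.

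1. An exact formula for the worst-case message error, and a necessary and sufficient condition for uniform convergence and accuracy (Theorems 3, 6 and 7).
2. A complete classification of the complexity of approximate inference, including the critical case (Theorem 8).
3. A separation between the threshold of LBP and the threshold of efficient inference (Theorem 13).

### 2.3 Message-Error Measure

A *pair* at $s$ is an ordered pair $P=(a,b)$ of distinct states in $X_s$. For a positive function $e$, typically a ratio of two messages, put
$$\|e\|_P=\tfrac14\,\bigl|\log\bigl(e(a)/e(b)\bigr)\bigr|.$$
This measure ignores normalization and is subadditive under products. The dynamic range of Ihler et al. (2005) is $d(e)=\exp(2\max_P\|e\|_P)$.

### 2.4 Strength of Potential Functions

For pairs $Q=(c,d)$ at $t$ and $P=(a,b)$ at a neighbor $s$, define
$$\phi_Q(x_s)=\tfrac14\log\frac{\psi_{ts}(c,x_s)}{\psi_{ts}(d,x_s)},\qquad J_{ts}(Q,P)=\phi_Q(a)-\phi_Q(b),\qquad \beta_{ts}(Q,P)=\tanh|J_{ts}(Q,P)|.$$
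The *coupling* $J_{ts}(Q,P)=J_{st}(P,Q)$ changes sign when either pair is reversed. The usual scalar strength of the edge is $\max_{Q,P}\beta_{ts}(Q,P)$. We call $Q$ *active* on the edge if $\phi_Q$ is not constant. Every edge has active pairs at both ends.

A *labelling* of a partial cover assigns a pair to each node. Write $\sigma=+1$ and $\sigma=-1$ for its first and second states. Restricted to the labels, a potential has the form $\exp(J\sigma\sigma'+c_1\sigma+c_2\sigma'+c_3)$. Evidence supported on the labels can therefore produce the Ising model with couplings $J$ and any fields $h_v$. After a fixed rescaling, its messages are proportional to $e^{\mu\sigma}$, where
$$\tanh\mu^{n+1}_{vs}=\tanh J_{vs}\,\tanh\Bigl(h_v+\sum_{u\in\Gamma_v\setminus s}\mu^n_{uv}\Bigr).\tag{1}$$

**Lemma 1 (Labelling a Walk).**
*(a) For two nonconstant functions on a set, some pair of elements is separated by both.*

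*(b) Take a non-backtracking walk of length at least two, and pairs at its ends that are active on the end edges. Its interior positions can be labelled so that all couplings along it are nonzero.*

**Proof.** (a) Choose $a,b$ with $f(a)\ne f(b)$. If $g(a)=g(b)$, choose $c$ with $g(c)\neq g(a)$. Then $(a,c)$ or $(b,c)$ works.

(b) Suppose the current label $Q$ is active on the next edge. Take a pair $R$ two positions ahead that is active on the edge leading to it, using the prescribed pair at the end of the walk. Label the position between them by a pair separated by both $\phi_Q$ and $\phi_R$. This label is active on the following edge, so we can continue. ∎

### 2.5 Contraction of Message Errors

**Theorem 2 (Pairwise Contraction).** *Let $M\ge0$ be nonzero and $E>0$, both on $X_t$. Put $m=\sum_{x_t}\psi_{ts}M$ and $m'=\sum_{x_t}\psi_{ts}ME$. For every pair $P$ at $s$,*
$$\tanh\|m'/m\|_P\le\max_Q\ \beta_{ts}(Q,P)\tanh\|E\|_Q.$$

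**Proof.** Let $P=(a,b)$, and vary $M\ge0$ while keeping $m(a)$ and $m(b)$ fixed. This defines a bounded polytope with two equality constraints, so its vertices have at most two nonzero entries. The ratio $m'(a)/m'(b)$ is linear-fractional in $M$ and attains its extremes at vertices. We may thus assume that $M$ is supported on a pair $Q$, since a single state gives zero error.

With $h=\frac12\log(M(c)/M(d))$ shifted by a constant, $\frac12\log(m(a)/m(b))$ equals a constant plus $f(h)=\operatorname{artanh}(\tanh J\tanh h)$. Multiplication by $E$ moves $h$ by $\pm2\|E\|_Q$. The function $|f'|$ is even and nonincreasing on $[0,\infty)$, so $f$ changes most over the interval centered at zero. Hence $2\|m'/m\|_P\le2|f(\|E\|_Q)|$. ∎

## 3. Exact Distance Bounds on Messages and Beliefs

An *array* $y$ has an entry $y_{ts}(P)\ge0$ for each directed edge $t\to s$ of $\mathbb G$ and each pair $P$ at $s$. The entry does not depend on the order of $P$. Define
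$$\bar y_{ts}(Q)=\sum_{u\in\Gamma_t\setminus s}y_{ut}(Q),\qquad (Fy)_{ts}(P)=\max_Q\ \operatorname{artanh}\bigl(\beta_{ts}(Q,P)\tanh\bar y_{ts}(Q)\bigr).$$
Set $\varepsilon^0=\infty$ and $\varepsilon^{n+1}=F\varepsilon^n$. Since $F$ is monotone, this sequence is nonincreasing. It is finite for $n\ge1$.

**Theorem 3 (Exact Distance Bound).** *Let $n\ge1$. Over all instances, all pairs of initializations and all edges above $t\to s$,*
$$\sup\ \|m'^{\,n}/m^n\|_P=\varepsilon^n_{ts}(P).$$
*For beliefs at nodes above $s$, the corresponding supremum is $\sum_{t\in\Gamma_s}\varepsilon^n_{ts}(P)$.*

**Proof.** The upper bounds follow by induction from Theorem 2 and subadditivity.

For the lower bound, build a tree whose root lies above $s$, has label $P$, and has one child above $t$. Consider a node at depth $i\le n$ above $t'$, whose parent lies above $s'$ and has label $P'$. Label it by a maximizing pair in the formula for $\varepsilon^{n-i+1}_{t's'}(P')$, ordered so that the coupling is nonnegative. Give it a child above each node of $\Gamma_{t'}\setminus s'$. Label depth $n+1$ arbitrarily.

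Take zero fields, and start the two runs from $\mu=L$ and $\mu=-L$. By (1), the messages reaching the root at iteration $n$ tend to $\pm\varepsilon^n_{ts}(P)$ as $L\to\infty$. For beliefs, attach one such branch for every $t\in\Gamma_s$. ∎

## 4. Convergence of Loopy Belief Propagation

### 4.1 Two Notions of Walk-Summability

**Definition 4 (Walk Radii).** For a strictly positive array $w$, define the *gains*
$$\mathcal G_{ts}(Q,P)=\beta_{ts}(Q,P)\,\frac{\bar w_{ts}(Q)}{w_{ts}(P)}.$$
The *one-way radius* and the *two-way radius* are
$$\rho_1=\inf_w\ \max\ \mathcal G_{ts}(Q,P),\qquad \rho_2=\inf_w\ \max\ \sqrt{\mathcal G_{ts}(Q,P)\,\mathcal G_{st}(P,Q)},$$
where the maxima run over all directed edges and pairs.

Both radii are values of geometric programs, which become convex in $\log w$. With alphabets of size at most $q$, there are $O(q^4)$ constraints per edge.

Let $\rho_0$ be the spectral radius of the non-backtracking matrix weighted by the scalar strengths. The condition of Mooij and Kappen (2007), which Shi et al. (2010) call walk-summability, is $\rho_0<1$. Taking for $w$ the Perron vector of that matrix, independent of $P$, gives
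$$\rho_2\le\rho_1\le\rho_0.$$

The linearization of $F$ at zero is
$$(Ty)_{ts}(P)=\max_Q\ \beta_{ts}(Q,P)\,\bar y_{ts}(Q).$$
The usual Perron–Frobenius argument applies to it.

**Lemma 5.** *If $Ty\ge\lambda y$ for a nonzero array $y$, then $\lambda\le\rho_1$. Moreover, $Ty=\rho_1y$ for some nonzero array $y$.*

**Proof.** All gains of $w$ are at most $\lambda'$ exactly when $Tw\le\lambda'w$. In that case, with $r=\max(y/w)$, we have $\lambda y\le Ty\le r\lambda'w$. The coordinate attaining $r$ gives $\lambda\le\lambda'$.

For $\eta>0$, Brouwer's theorem gives an array $y_\eta$ of total sum one with $Ty_\eta+\eta\mathbf 1=\lambda_\eta y_\eta$. This array is positive, so $\lambda_\eta\ge\rho_1$. Take a limit point as $\eta\to0$ and apply the first statement. ∎

### 4.2 A Necessary and Sufficient Condition

We say that LBP *converges uniformly* if every instance has a unique fixed point, and the message errors relative to it after $n$ iterations are at most $\eta_n$. Here $\eta_n\to0$ must not depend on the instance or the initialization.

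**Theorem 6 (Convergence Condition).** *LBP converges uniformly if and only if $\rho_1\le1$. For every $\lambda>\rho_1$, the error after $n$ iterations is $O(\lambda^n)$.*

**Proof.** Fixed points exist by Brouwer's theorem. By Theorem 3, uniform convergence is therefore equivalent to $\varepsilon^n\to0$.

The limit $y$ of $\varepsilon^n$ satisfies $Fy=y$. For $0<\beta<1$ and $Y>0$, we have $\operatorname{artanh}(\beta\tanh Y)<\beta Y$. Hence $Ty$ strictly exceeds $y$ wherever $y$ is positive. If $y\neq0$, Lemma 5 gives $\rho_1>1$.

Conversely, suppose $Ty=\rho_1y$ with $y\ne0$ and $\rho_1>1$. Then $F(cy)\ge cy$ for small $c>0$, and so $\varepsilon^n\ge cy$ for all $n$.

The rate follows from $F\le T$ and a positive array $w$ with $Tw\le\lambda w$. ∎

The criterion is monotone in each $\beta_{ts}(Q,P)$ and covers all subgraphs of $\mathbb G$. Thus deleting edges or weakening couplings cannot destroy uniform convergence.

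The improvement over $\rho_0$ can be arbitrarily large. Taking $w=1$ on active pairs and $w\to0$ elsewhere shows that
$$\rho_1\le\max\beta<1\quad\text{if no pair is active on three edges.}\tag{2}$$
For example, let $X_t=\Gamma_t$ and $\psi_{ts}=\exp(4J\,\mathbf 1[x_t=s,\ x_s=t])$ with $J>0$, so that nodes are rewarded for choosing each other. Each pair is active on two edges, and LBP converges uniformly for every $J$. On a $\Delta$-regular graph, $\rho_0=(\Delta-1)\tanh J$.

## 5. Accuracy of Loopy Belief Propagation

The same radius decides whether the absence of short cycles makes LBP correct.

**Theorem 7 (Accuracy Condition).**
*(a) On an instance of girth at least $2n+4$, a fixed-point belief at a node $v$ above $s$ satisfies $e^{-\delta}B_v\le p_v\le e^{\delta}B_v$, where $p_v$ is the true marginal and $\delta=4\max_P\sum_{t}\varepsilon^n_{ts}(P)$. If $\rho_1\le1$, the error therefore tends to zero with the girth.*

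*(b) If $\rho_1>1$, there are $c>0$ and instances of arbitrarily large girth with a node at which every fixed-point belief is at total variation distance at least $c$ from the true marginal.*

Appendix A contains the proof.

## 6. Walk-Summability and the Complexity of Inference

In this section the base potentials are rational. Let $\mathrm{Part}(\mathbb G)$ be the problem of approximating $Z$ for an instance with rational evidence.

An FPRAS is a randomized algorithm that achieves relative error $\epsilon$ in time polynomial in the input length and $1/\epsilon$. The problem #BIS, counting independent sets in bipartite graphs, is conjectured to have none. All reductions are approximation-preserving in the sense of Dyer et al. (2004).

Call a pair *shared* if it is active on at least two edges. The base model is *balanced* if one order can be chosen for each shared pair so that all couplings between shared pairs are nonnegative. This is a system of parity constraints and is easy to test.

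**Theorem 8 (Classification).**

1. *If $\rho_2\le1$, the single-site Gibbs sampler mixes in time polynomial in the input length, and $\mathrm{Part}(\mathbb G)$ has an FPRAS.*
2. *If $\rho_2>1$ and the model is balanced, $\mathrm{Part}(\mathbb G)$ is equivalent to #BIS.*
3. *If $\rho_2>1$ and the model is not balanced, $\mathrm{Part}(\mathbb G)$ has no FPRAS unless $\mathrm{NP}=\mathrm{RP}$.*

The proof rests on three lemmas. The first supplies a certificate for each side of the threshold. In the spirit of Heskes (2004), an *allocation* is an array $\alpha$ such that, for all nodes, edges and pairs,
$$\sum_{t\in\Gamma_s}\alpha_{ts}(P)\le1,\qquad \alpha_{ts}(P)\,\alpha_{st}(Q)\ge\beta_{ts}(Q,P)^2\,(1-\alpha_{ts}(P))(1-\alpha_{st}(Q)).\tag{3}$$
For a labelled partial cover $K$ with positive couplings, the Hessian of the Bethe free energy at zero magnetization (compare Watanabe and Fukumizu, 2009) is
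$$\mathcal H_K(z)=\sum_vz_v^2-\sum_{uv}D(\beta_{uv};z_u,z_v),\qquad D(\beta;z,z')=\frac{2\beta zz'-\beta^2(z^2+z'^2)}{1-\beta^2}.$$

**Lemma 9 (Certificates).**
*(a) If $\rho_2\le1$, there is an allocation with $0<\alpha_{ts}(P)<1$ whenever $P$ is active on $ts$.*

*(b) If $\rho_2>1$, there is a labelled partial cover $K$ that is a core, has positive couplings, and has $\mathcal H_K(z)<0$ for some $z>0$.*

**Lemma 10 (Variance Bound).** *Let $\rho_2\le1$ and $0<\theta\le1$. On every instance, with the pairwise potentials replaced by $\psi^{1-\theta}$,*
$$\operatorname{Var}\Bigl(\sum_vf_v(x_v)\Bigr)\le\frac C\theta\sum_v\sum_af_v(a)^2.$$

When $\rho_2>1$, fix an edge $e$ on a cycle of $K$. Let it lie above $oo'$, and let $P_o$ be the label of its end above $o$. A *port* is a node above $o$ with label $P_o$ and no edge above $oo'$.

A *link* is a labelled path with new interior nodes that joins two ports. It lies above a non-backtracking walk that starts with $o\to o'$ and ends with $o'\to o$. At zero field, summing out its interior leaves a factor proportional to $1+\tau\sigma\sigma'$, where $\tau=\prod\tanh J$ is its *strength*. Applying (NB) in $K$ gives a link of positive strength.

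**Lemma 11 (Simulating a Node of High Degree).** *Let $\rho_2>1$. There is $\kappa_0>0$ such that, for each fixed $k\ge4$ and all large $N$, one can sample in polynomial time a labelled partial cover with $O(N)$ nodes and $k$ distinguished ports. With probability bounded below independently of $N$, the zero-field law of these ports is within a factor $1+O(N^{-1/2})$ of*
$$\nu_m(\sigma)=\frac12\sum_{S=\pm1}\ \prod_{i=1}^k\frac{1+Sm_i\sigma_i}2\qquad\text{for some }m\in[\kappa_0,1]^k.$$

Gadgets of this kind are due to Sly (2010) and Cai et al. (2016). Their constructions rely on second-moment calculations for regular graphs. Ours uses correlation inequalities and applies to every base model. Appendix A proves the three lemmas and Theorem 8.

## 7. The Two Thresholds on Uniform Graphs

The thresholds coincide in the two most studied settings.

**Proposition 12.** *If all variables are binary, or all edges carry the same symmetric potential, then $\rho_2=\rho_1=\rho_0$.*

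The proof is in Appendix A. In these settings, LBP converges uniformly exactly when inference is tractable, unless #BIS has an FPRAS. Three states and two kinds of edge are enough to break this equivalence.

**Theorem 13 (Separation).** *There is a base model with three states per node for which $\rho_2<1<\rho_1$. Over all base models with $\rho_2<1$, the radius $\rho_1$ is unbounded.*

**Proof.** Take a regular graph with $k$ edges of each color $1,\dots,r$ at every node, and states $\{0,\dots,r\}$. Fix an integer $a\ge2$. Let $u_i(0)=0$, $u_i(i)=a$, and $u_i(x)=1$ otherwise. An edge of color $i$ carries the potential $\exp(4\gamma u_i(x)u_i(x'))$.

Let $\Delta_i(P)$ be the absolute difference of $u_i$ on $P$. Then $|J(Q,P)|=\gamma\Delta_i(Q)\Delta_i(P)$, and
$$\sum_i\Delta_i(P)^2\le\Lambda:=\max\{a^2+r-1,\ 2(a-1)^2\}.$$
On edges of color $i$, take $w=\Delta_i^2+\eta$ and let $\eta\to0$. Since $\beta\le|J|$, this gives
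$$\rho_2\le\gamma(k\Lambda-1).$$
Next take $y=\Delta_i$ on edges of color $i$, and use $Q=(0,i)$ in the definition of $T$. Concavity of $\tanh$ and Lemma 5 give
$$\rho_1\ge\frac{k(a+r-1)-a}{a}\,\tanh(\gamma a^2).$$

For $r=a=2$, $k=5$ and $e^{4\gamma}=20/17$, we obtain
$$\rho_2\le6\log\tfrac{20}{17}<0.98,\qquad\rho_1\ge\tfrac{13}2\cdot\tfrac{111}{689}>1.04.$$
For $r=a^2$, $k=2$ and $\frac15\le\gamma a^2\le\frac14$, we obtain $\rho_2<1$ and $\rho_1>a/3$. ∎

For these models the boundary of the computation tree can influence the root at every depth, and LBP can be wrong by a constant at any girth. The Gibbs sampler nevertheless mixes in polynomial time for all evidence.

## 8. Conclusion

Tracking errors on pairs of states makes the message-error analysis of the sum-product algorithm exact. It shows that walk-summability has two extensions to general alphabets. The one-way radius governs uniform convergence and accuracy of LBP, and the two-way radius governs the complexity of inference.

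The results concern the worst case over evidence and partial covers, and they do not decide convergence on one given instance. In particular, we leave open whether, for $\rho_2\le1<\rho_1$, LBP converges on every instance at a rate that depends on the instance.

## Appendix A. Detailed Proofs

### Proof of Theorem 7

(a) The ball of radius $n+1$ around $v$ induces a tree. Condition on the variables at distance $n+1$. The conditional marginal at $v$ is then the belief after $n$ iterations from suitable positive initial messages. By Theorem 3, its odds between any two states in the support of $\psi_v$ differ from those of $B_v$ by a factor at most $e^\delta$. It therefore lies between $e^{-\delta}B_v$ and $e^\delta B_v$. Averaging over the conditioning proves the claim.

(b) We create small errors on long cycles and amplify them through a tree.

*The tree.* Let $Ty=\rho_1y$, and fix a positive entry $y_*=y_{ts}(P)$. Build a labelled tree of depth $n$ as in Theorem 3, using maximizers of $Ty$ and keeping only children with $y_{ut}(Q)>0$. All its couplings are positive. Every node other than the root has $\bar y>0$. In particular, the label of each leaf is active on an edge other than its parent edge.

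For fields $h\ge0$ on the leaves and zero fields elsewhere, let $R(h)$ be the message reaching the root. By (1), $R$ is built from sums and from increasing concave functions that vanish at zero. It is therefore monotone and subadditive.

Fix $1<\lambda<\rho_1$. There is $c_0>0$ such that, for $\delta\le c_0$, an input of at least $\delta\bar y$ at a node produces a message of at least $\lambda\delta y$. Hence, for any fixed $\delta_0>0$ and all large $n$,
$$R(\delta_0\mathbf 1)\ge c_0y_*.\tag{4}$$

*The cycles.* By (2), some pair is active on three edges. Using (NB) and Lemma 1, attach to each leaf a path ending at a *junction* labelled by that pair. Through the junction's other two edges, attach a cycle of length at least $g$. All new couplings can be made nonzero, and finitely many such attachments suffice for all $n$.

Let $\tau$ and $\tau'$ be the products of $\tanh J$ along the path and the cycle. Put the field $h=2\max|J|+1$ on the junction and the field $-\operatorname{artanh}(\tau\tanh h)$ on the leaf. All other fields are zero. Summing out the cycle gives a constant, and summing out the path then cancels the field on the leaf. So the true marginal at the root is uniform on $P$.

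At any LBP fixed point, each of the two messages from the cycle to the junction satisfies
$$\tanh\mu_i=\tau'\tanh(h+\mu_0+\mu_i),\qquad i=1,2,$$
where $\mu_0$ is the message from the path. The argument on the right is at least one. Thus $\mu_1$ and $\mu_2$ have the sign of $\tau'$ and are bounded away from zero. The total input at the leaf is
$$\operatorname{artanh}\bigl(\tau\tanh(h+\mu_1+\mu_2)\bigr)-\operatorname{artanh}(\tau\tanh h).$$
It has the sign of $\tau\tau'$ and modulus at least some $\delta_0>0$, which depends on $g$ but not on $n$.

Choose $n$ so that (4) holds, and divide the leaves by the sign of $\tau\tau'$. By subadditivity, one class $A$ has $R(\delta_0\mathbf 1_A)\ge c_0y_*/2$. Remove the attachments and fields from the other leaves. The true root marginal is still uniform. At every fixed point, the message to the root has modulus at least $c_0y_*/2$, which does not depend on $g$. ∎

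### Proof of Lemma 9

*Step 1: every allocation is positive on active pairs.* Call $s\to t$ *bad* if $\alpha_{ts}(P)=0$ for some $P$ active on $ts$. By (3), $\alpha_{st}(Q)=1$ for every $Q$ separated by $\phi_P$. For each $u\in\Gamma_t\setminus s$, Lemma 1(a) gives such a $Q$ that is also active on $ut$. Then $\alpha_{ut}(Q)=0$, so $t\to u$ is bad.

By (NB), one bad edge makes all directed edges bad. Two bad edges $s\to t$ and $u\to t$ give, by Lemma 1(a), a pair $Q$ with $\alpha_{st}(Q)=\alpha_{ut}(Q)=1$. This contradicts (3).

*Step 2: an allocation exists if and only if $\rho_2\le1$.* Given $w>0$, put $\alpha_{ts}(P)=w_{ts}(P)/\sum_uw_{us}(P)$. Then
$$\mathcal G_{ts}(Q,P)\,\mathcal G_{st}(P,Q)=\beta_{ts}(Q,P)^2\,\frac{(1-\alpha_{ts}(P))(1-\alpha_{st}(Q))}{\alpha_{ts}(P)\,\alpha_{st}(Q)}.\tag{5}$$
If $\rho_2\le1$, a limit point of these arrays along a minimizing sequence is an allocation. Conversely, given an allocation, take $w=\alpha$ on active pairs and $w\to0$ elsewhere. By Step 1, this shows $\rho_2\le1$.

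If an active entry of an allocation equals one, Step 1 shows that each of its edge constraints with $\beta>0$ is strict. Such entries can be lowered slightly, one at a time. This proves (a).

*Step 3: duality.* Suppose that $\mathcal H_K(z)\ge0$ for all labelled partial covers with positive couplings and all $z>0$. We construct an allocation.

A *type* is a triple $i=(s,P,z_i)$ with $P$ a pair at $s$ and $z_i>0$. Two types are *compatible* if their nodes are adjacent and their coupling is positive. Fix finitely many types. Consider nonnegative numbers $n_i$, and $n_{ij}$ for unordered compatible pairs, such that
$$\sum_{j\text{ above }t}n_{ij}\le n_i\qquad\text{for each $i$ above $s$ and each }t\in\Gamma_s.$$
Every integer solution describes a labelled partial cover: take $n_i$ nodes of type $i$, and a partial matching above each base edge. Hence $\sum n_iz_i^2-\sum n_{ij}D(\beta_{ij};z_i,z_j)$ is nonnegative on this rational cone. By Farkas' lemma there are multipliers $a_t(i)z_i^2\ge0$ with
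$$\sum_ta_t(i)\le1,\qquad a_t(i)z_i^2+a_s(j)z_j^2\ge D(\beta_{ij};z_i,z_j)\tag{6}$$
for all compatible $i$ above $s$ and $j$ above $t$.

By compactness in the product topology, (6) has a $[0,1]$-valued solution for all types at once. The solutions form a compact convex set. It is invariant under rescaling all $z_i$ by a common factor and under reversing all pairs. These maps are affine and continuous, and they commute. The Markov–Kakutani theorem gives a common fixed point, so we may take $a_t(i)=\alpha_{ts}(P)$ independent of $z_i$ and of the order of $P$.

Now $\alpha z^2+\alpha'z'^2\ge D(\beta;z,z')$ for all $z,z'>0$ means
$$\bigl(\beta^2+\alpha(1-\beta^2)\bigr)\bigl(\beta^2+\alpha'(1-\beta^2)\bigr)\ge\beta^2.$$
This rearranges to $\alpha\alpha'\ge\beta^2(1-\alpha)(1-\alpha')$. Negative couplings are handled by reversing one pair, so $\alpha$ is an allocation.

*Step 4: passing to a core.* If $\rho_2>1$, Steps 2 and 3 give $K$ and $z>0$ with $\mathcal H_K(z)<0$. We may take $K$ connected. The identity
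$$z'^2-D(\beta;z,z')=\frac{(z'-\beta z)^2}{1-\beta^2}$$
shows that deleting a leaf does not increase $\mathcal H_K(z)$. It also shows that the form is nonnegative on a cycle. Deleting leaves repeatedly therefore ends in a core. ∎

### Proof of Lemma 10

*Step 1: reduction to two states.* Let $f=\sum_vf_v(x_v)$. Changing the evidence at $v$ changes the law of $x_v$ arbitrarily within its support, and leaves the conditional laws given $x_v$ unchanged. Maximize $\mathbb Ef^2$ over the law of $x_v$ with $\mathbb Ef$ fixed. This linear program has two equality constraints, so it has an optimum supported on at most two states.

Treating the nodes in turn never decreases the variance. Absorb the nodes with one remaining state into the evidence. We are left with an Ising model, and $f=\sum c_v\sigma_v$ up to a constant, with $\sum c_v^2\le\sum_{v,a}f_v(a)^2$. Delete the edges with zero coupling, and write $\beta'_{uv}=\tanh((1-\theta)|J_{uv}|)$.

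*Step 2: covariances are bounded by walk sums.* We use the recursion of Weitz (2006). Let $v$ have neighbors $u_1,\dots,u_d$ with couplings $J'_i$. Switching the value of $\sigma_v$ on one edge at a time gives
$$\operatorname{artanh}\mathbb E\sigma_v=h_v+\sum_i\operatorname{artanh}\bigl(\tanh J_i'\ \mathbb E^{(i)}\sigma_{u_i}\bigr).$$
Here $\mathbb E^{(i)}$ refers to the model without $v$, with $J'_j$ added to the field at $u_j$ for $j<i$ and subtracted for $j>i$. The map $h\mapsto\operatorname{artanh}(\tanh J'\tanh h)$ has slope at most $\tanh|J'|$ in modulus. Differentiating in $h_u$ and inducting on the number of nodes gives
$$|\operatorname{Cov}(\sigma_u,\sigma_v)|\le\sum_{\text{self-avoiding walks from }u\text{ to }v}\ \prod\beta'.$$

*Step 3: bounding the walk sums.* Take $\alpha$ from Lemma 9(a). Let $\alpha_{uv}$ be its entry for the edge $u\to v$ and the label of $v$, and put $r_{uv}=\alpha_{uv}/(1-\alpha_{uv})$. These numbers are bounded away from zero and infinity.

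With $\lambda=1-\theta(1-\max\beta^2)$, we have $\beta'\le\lambda\beta$. Thus (3) gives $\beta'^2_{uv}\le\lambda^2r_{uv}r_{vu}$. On functions of directed edges, define
$$(\mathcal Ny)_{vs}=\beta'_{vs}\sum_{u\in\Gamma_v\setminus s}y_{uv},\qquad\|y\|^2=\sum_{u\to v}\frac{y_{uv}^2}{r_{uv}}.$$
At each node $v$, the Cauchy–Schwarz inequality and $\sum_u\alpha_{uv}\le1$ give
$$\sum_s\frac{(\mathcal Ny)_{vs}^2}{r_{vs}}\le\lambda^2\sum_sr_{sv}\Bigl(\sum_{u\ne s}y_{uv}\Bigr)^2\le\lambda^2\sum_s\alpha_{sv}\sum_{u\ne s}\frac{y_{uv}^2}{\alpha_{uv}}\le\lambda^2\sum_u\frac{y_{uv}^2}{r_{uv}}.\tag{7}$$
Hence $\|\mathcal N\|\le\lambda$.

Put $y_{uv}=\beta'_{uv}|c_u|$. Self-avoiding walks do not backtrack, so those of length $\ell\ge1$ contribute at most
$$\sum_{v\to s}(\mathcal N^{\ell-1}y)_{vs}\,|c_s|\le C\lambda^{\ell-1}\sum_vc_v^2$$
to the variance. Length zero contributes at most $\sum c_v^2$. Summing over $\ell$ proves the lemma. ∎

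### Proof of Proposition 12

In both cases, the bipartite double cover of $\mathbb G$ has a labelling in which every edge attains its scalar strength. The matrix $\mathcal N$ of this labelling, with weights $\beta$, has spectral radius $\rho_0$. For any $\lambda>\rho_2$, identity (5) provides $\alpha$ with $\beta_{uv}^2\le\lambda^2r_{uv}r_{vu}$. Then (7) gives $\rho_0\le\lambda$. ∎

### Proof of Lemma 11

All models in this proof have positive couplings and zero field. Write $\langle\cdot\rangle$ for their expectations and $\sigma_A=\prod_{v\in A}\sigma_v$. We use Griffiths' inequalities (Kelly and Sherman, 1968):
$$\langle\sigma_A\sigma_{A'}\rangle\ge\langle\sigma_A\rangle\langle\sigma_{A'}\rangle\ge0.$$

*Step 1: creating a port.* Take $M$ copies of $K-e$, and join consecutive copies by a copy of $e$. The result $L$ is a connected partial cover with a port $v_0$. Repeating $z$ on each copy gives $\mathcal H_L(z)=M\mathcal H_K(z)+O(1)$. Fix $M$ so that this is negative.

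*Step 2: long-range order.* Let $L_N$ be a random $N$-fold cover of $L$, with independent uniform matchings above the edges. Let $\bar\sigma_v$ be the average spin above $v$. For $x\in[-1,1]^{V(L)}$, define
$$\Phi(x)=\sum_{uv}\max_{b}\bigl\{J_{uv}\,\mathbb E_b[\sigma\sigma']+\operatorname{Ent}(b)\bigr\}-\sum_v(\deg v-1)\operatorname{Ent}(x_v).$$
Here $b$ ranges over laws of two spins with means $x_u$ and $x_v$, and $\operatorname{Ent}(x_v)$ is the entropy of a spin with mean $x_v$.

Counting matchings by Stirling's formula, as in Vontobel (2013), shows that the configurations with $\bar\sigma=x$ have expected total weight at most $N^{O(1)}e^{N\Phi(x)}$. Ruozzi (2012, Corollary 4.2) proved that the partition function of an attractive binary model is at least its Bethe approximation. Thus $Z(L_N)\ge e^{N\max\Phi}$ for every choice of matchings.

At $x=0$, the maximizing $b$ is $(1+\beta\sigma\sigma')/4$. The second derivative of an edge term in the direction $z$ is then $-(z_u^2+z_v^2-2\beta z_uz_v)/(1-\beta^2)$. So the second derivative of $\Phi$ is $-\mathcal H_L(z)>0$, and $\Phi(0)<\max\Phi$.

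By continuity, the expected probability that $\bar\sigma$ lies in a small fixed neighborhood of zero tends to zero. Hence $\mathbb E\sum_v\langle\bar\sigma_v^2\rangle$ is bounded below.

Lifting a fixed path from $v$ to $v_0$ matches the nodes above $v$ with those above $v_0$. By Griffiths' inequalities, matched spins have correlation bounded below, and so $\langle\bar\sigma_{v_0}^2\rangle\ge c\langle\bar\sigma_v^2\rangle$. We conclude that
$$\mathbb E\langle\bar\sigma_{v_0}^2\rangle\ge\kappa>0\qquad\text{for all large }N.\tag{8}$$

*Step 3: adding random links.* List the ports above $v_0$ in uniformly random order $p_1,\dots,p_N$, and distinguish the last $k$. Let $H_j$ be $L_N$ with a fixed link of strength $\tau>0$ added between $p_{2i-1}$ and $p_{2i}$ for each $i\le j$. We output $H_j$, with $j$ uniform in $\{0,\dots,\lfloor N/4\rfloor-1\}$.

For a set $A$ of distinguished ports, and with $\chi=\sigma_{p_{2j+1}}\sigma_{p_{2j+2}}$,
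$$\langle\sigma_A\rangle_{j+1}-\langle\sigma_A\rangle_j=\frac{\tau\operatorname{Cov}_j(\sigma_A,\chi)}{1+\tau\langle\chi\rangle_j}\ge\frac\tau2\operatorname{Cov}_j(\sigma_A,\chi)\ge0.$$
The left side sums to at most one over $j$. So the covariance has expectation $O(1/N)$ at the random index $j$.

Given $H_j$, the unused ports are exchangeable. We may therefore replace $\chi$ by $\sigma_i\sigma_l$, for any two distinguished ports $i,l\notin A$. Write $c_{il}=\langle\sigma_i\sigma_l\rangle_j$ and $\delta=N^{-1/2}$. By Markov's inequality, with probability $1-O(\delta)$,
$$0\le\langle\sigma_A\sigma_i\sigma_l\rangle_j-\langle\sigma_A\rangle_j\,c_{il}\le\delta\qquad\text{for all such }A,i,l.\tag{9}$$

By (8), two independent uniform nodes above $v_0$ have correlation at least $\kappa/2$ in $L_N$ with probability at least $\kappa/2$. By Jensen's inequality, all $k$ distinguished ports have such a correlation with one further uniform node above $v_0$ with probability at least $(\kappa/2)^k-O(1/N)$. Adding links only increases correlations. On this event, Griffiths' inequalities give $c_{il}\ge\kappa_0:=\kappa^2/4$ for all $i,l$. Assume this event and (9).

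*Step 4: identifying the law.* By (9), each even moment equals the product of the $c_{il}$ over any pairing, up to $O(\delta)$. In particular, $c_{il}c_{rs}=c_{ir}c_{ls}+O(\delta)$ for distinct indices.

Put $m_i=(c_{il}c_{ir}/c_{lr})^{1/2}$ for some distinct $l,r\ne i$. Griffiths' inequalities give $\kappa_0\le m_i\le1$. Changing $l$ or $r$ changes $m_i$ by $O(\delta)$. Using $(l,r)$ for $m_i$ and $(i,r)$ for $m_l$ shows that $m_im_l=c_{il}+O(\delta)$.

Thus all even moments agree with those of $\nu_m$ up to $O(\delta)$, and the odd moments of both laws vanish. The laws therefore differ pointwise by $O(\delta)$. Degrees and couplings are bounded, so every configuration of the $k$ ports has probability bounded below. The error is therefore also multiplicative. ∎

### Proof of Theorem 8

**The algorithm.** We use stochastic localization as developed by Eldan et al. (2022) and Chen and Eldan (2022). Its use at a critical point follows Bauerschmidt and Dagallier (2024) and Chen et al. (2025).

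Let the instance have $n$ nodes. Encode $x$ by the vector $\xi$ of indicators $\mathbf 1[x_v=a]$, so that $|\xi|^2=n$. After adding a multiple of the identity to the interaction matrix, we have
$$\sum_{uv}\log\psi_{uv}(x_u,x_v)=\tfrac12\xi^{\top}A\xi+\text{const},\qquad 0\preceq A\preceq CI.$$
Draw $x\sim p$ and observe $Y_\theta=\theta A^{1/2}\xi+W_\theta$, where $W$ is a standard Brownian motion. The posterior $p_\theta$ is proportional to
$$p(x)\exp\bigl(Y_\theta^\top A^{1/2}\xi-\tfrac\theta2\xi^\top A\xi\bigr).$$
This is an instance with potentials $\psi^{1-\theta}$ and new evidence. Lemma 10 and the trace bound give $\|\operatorname{Cov}_{p_\theta}(\xi)\|\le\min(n,C/\theta)$.

For any function $f$, put $V(\theta)=\mathbb E\operatorname{Var}_{p_\theta}f$. The filtering equation reads $d\,\mathbb E_{p_\theta}f=\operatorname{Cov}_{p_\theta}(\xi,f)^\top A^{1/2}d\widetilde W_\theta$ for a Brownian motion $\widetilde W$. Therefore
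$$V'(\theta)=-\mathbb E\,\bigl|A^{1/2}\operatorname{Cov}_{p_\theta}(\xi,f)\bigr|^2\ge-C\min(n,C/\theta)\,V(\theta),$$
and so $V(0)\le n^{O(1)}V(1)$ for $n\ge2$.

The posterior $p_1$ is a product measure. Tensorization of variance and the law of total variance give
$$\operatorname{Var}_pf\le n^{O(1)}\sum_v\mathbb E\operatorname{Var}(f\mid x_{-v},Y_1)\le n^{O(1)}\sum_v\mathbb E\operatorname{Var}(f\mid x_{-v}).$$
So the Gibbs sampler has inverse-polynomial spectral gap. The logarithm of the smallest positive probability is polynomial in the input length, and hence so is the mixing time. Conditioning on a variable is a change of evidence, so sampling yields an FPRAS (Jerrum et al., 1986).

**An unbalanced model has a negative link.** Let $\rho_2>1$, and suppose that no link has negative strength. Consider labelled non-backtracking walks with nonzero couplings that start at $P_o$ along $o\to o'$. The *sign* of such a walk is the sign of the product of its couplings.

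By (NB) and Lemma 1, these walks reach a shared pair $P$ through every edge on which it is active. Two walks arriving through different edges combine into a link, so they have the same sign. There are at least two such edges, so all walks to $P$ have the same sign. Order $P$ to make that sign positive.

Suppose shared pairs $Q$ and $P$ have a nonzero coupling across an edge. Take a walk that reaches $Q$ through another edge, and extend it to $P$. Both walks are positive, so the coupling is positive. The model is therefore balanced.

**Hardness.** The Ising model with coupling $-\log2$ and a sufficiently small nonzero uniform field is in the non-uniqueness region of the 3-regular tree. On graphs of maximum degree three, it has no FPRAS unless $\mathrm{NP}=\mathrm{RP}$ (Sly and Sun, 2014). On bipartite graphs of maximum degree three, it is #BIS-hard (Cai et al., 2016, Theorem 2). Flipping one side turns the latter into a model with coupling $+\log2$ and bounded fields.

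Given a link of strength $\tau\ne0$, it thus suffices to simulate an $n$-node Ising model with maximum degree three, bounded fields, and coupling $\operatorname{sign}(\tau)\log2$. A positive link always exists, and a negative one exists in case 3.

Sample graphs from Lemma 11, with $k=3\ell+\ell'$ for constants $\ell,\ell'$ chosen below. Use the oracle for $\mathrm{Part}(\mathbb G)$ to estimate the law of the ports. Search a grid of mesh $N^{-1/2}$ in $[\kappa_0,1]^k$ for an $m$ such that $\nu_m$ fits within a factor $1\pm N^{-1/3}$. Each trial succeeds with constant probability. Replace every node of the target model by a copy of a successful graph. Its hidden spin $S$ will represent that node.

For each target edge, join the two copies by $\ell$ links on distinct ports. Under $\nu_m$ the ports are independent given $S$. Summing them out gives a factor
$$\exp(J'SS'+c_1S+c_2S'+c_3).$$
At zero field, $J'=\sum\operatorname{artanh}(\tau m_im_{i'})$, summed over the $\ell$ links. Choose $\ell$ with $\ell|\tau|\kappa_0^2>\log2$.

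Now multiply the evidence for one state at one interior node of each link by $\omega\in[0,1]$. At $\omega=0$ these nodes are pinned and $J'=0$. The coefficients are bounded and Lipschitz in $\omega$, uniformly in $m$. Bisection therefore finds $\omega$ for which $J'$ is within $1/N$ of the target coupling.

A common field $h\in[-1,1]$ on the remaining $\ell'$ ports puts the field $\sum\operatorname{artanh}(m_i\tanh h)$ on $S$. For a large enough constant $\ell'$, bisection in $h$ cancels the terms $c_1,c_2$ and supplies the target field, again within $1/N$.

The resulting graph is a partial cover. Its partition function equals the target's, multiplied by a computable factor, by the $n$th power of the gadget's partition function, and by $\exp(O(nN^{-1/3}))$. The oracle estimates the gadget's partition function. Take $N$ polynomial in $n/\epsilon$, and round the evidence to polynomially many bits. This proves case 3 and the hardness in case 2.

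**Balanced models reduce to #BIS.** Enlarge the instance to a full cover of $\mathbb G$ by adding nodes. Pin the new nodes, and cancel their effect in the evidence of the old ones. Then replace zeros in the evidence by a small positive number with polynomially many bits. This changes $Z$ by a known factor and a negligible error.

Next we eliminate the unshared pairs. Suppose $(a,b)$ at a node $t$ is inactive on every edge except possibly $e$. By moving constants into the evidence, arrange that $\psi_f(a,\cdot)=\psi_f(b,\cdot)$ for all edges $f\ne e$ at $t$. Replace $a$ and $b$ by one state $c$ with evidence one and
$$\psi_f(c,\cdot)=\psi_f(a,\cdot),\qquad\psi_e(c,\cdot)=\psi_t(a)\psi_e(a,\cdot)+\psi_t(b)\psi_e(b,\cdot).$$
This preserves $Z$. We claim that it also preserves balance, creates no rank-one edge, and leaves the shared pairs at other nodes unchanged. Below, shared pairs carry their chosen order.

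Let $x$ be any state for which $(a,x)$ is active on some $f\ne e$. At least one such state exists. By Lemma 1(a), a shared pair $Q$ across $f$ has $J(Q,(a,x))=J(Q,(b,x))\ne0$. Call the sign of this coupling $s_x$. Each of $(a,x)$ and $(b,x)$ is either inactive on $e$, or shared with its order determined by $s_x$. Hence every shared pair $R$ across $e$ satisfies
$$s_x\bigl(\phi_R(a)-\phi_R(x)\bigr)\ge0,\qquad s_x\bigl(\phi_R(b)-\phi_R(x)\bigr)\ge0.$$
The value $\phi_R(c)$ lies strictly between $\phi_R(a)$ and $\phi_R(b)$, or equals both. So $s_x(\phi_R(c)-\phi_R(x))\ge0$, with equality only if $\phi_R(a)=\phi_R(b)=\phi_R(x)$.

It follows that a shared pair $R$ active on $e$ stays active. At least one such pair exists, so $e$ does not drop to rank one. The other edges lose only a repeated row, and no inactive pair at another node becomes active.

Finally, suppose $(c,x)$ is shared. Then it is active on some $f\ne e$, and we order it by $s_x$. We have just checked its couplings on $e$. On the other edges, its couplings equal those of $(a,x)$ and $(b,x)$, at least one of which was shared. This proves the claim.

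Perform all merges at the nodes above one base node, then at those above the next, and so on. Nodes above the same base node are not adjacent. The procedure thus has a bounded number of parallel rounds, and bit lengths stay polynomial. At the end every pair is shared.

At each node, sum $\phi_R$ over all pairs $R$ at its neighbors, in their chosen orders. This sum is strictly larger at the first state of each chosen pair than at the second. So the chosen orders define a total order on each alphabet, and every potential is log-supermodular for these orders.

We finish with the decomposition of Monge matrices used by Chen et al. (2015). Introduce Boolean variables $y_{v,i}=\mathbf 1[x_v\ge i]$, constrained by $y_{v,i}\Rightarrow y_{v,i-1}$. Up to unary factors, each potential is a product of terms $c^{yy'}$ with rational $c>1$. Such a term equals
$$\sum_{z\in\{0,1\}}(c-1)^z\,\mathbf 1[z\Rightarrow y,\ z\Rightarrow y'].$$
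Only acyclic implications and positive rational unary weights remain.

Scale the weights of a variable to integers $(k_0,k_1)$. Simulate them by attaching a partial order with $k_1$ downsets below the variable and one with $k_0$ downsets above it. An order with $k$ downsets needs only $O(\log k)$ elements, because an isolated element doubles the count and a new maximum adds one. The problem is now to count the downsets of a partial order, which is equivalent to #BIS (Dyer et al., 2004). ∎
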